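# Measuring the randomization that survives optimal propensity score matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Match-adaptive randomization inference makes permutation tests exact after optimal propensity score matching by using only those treatment permutations that would have produced the observed pairs. We ask how much randomization this conditioning leaves, and for which subjects. Above a threshold on the score, essentially none is left. The pairs reveal who was treated, and no test that is valid given the match can detect an effect confined to the interior of that region, however large. Below the threshold, a pair with propensity $p$ is worth on average a universal fraction $e(p)$ of a randomized pair. This fraction is a series with Catalan weights, tends to $2/3$ for rare treatments, and is bounded away from one. We deduce the estimand and limiting power of match-adaptive inference, and show that no conditionally valid test does better against constant effects with normal errors. Finally, we show that conditioning on slightly less removes the blind region while preserving both the matched sample and exactness. *Keywords:* matching, causal inference, permutation test, power, $Z$-dependence, Catalan numbers.

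## 1 Introduction

A paired experiment with $K$ pairs contains $K$ independent coin flips, and these determine the power of its randomization test. A matched observational study looks like such an experiment, but its pairs are chosen after treatment is seen. Pimentel and Yu (2024) showed how to account for this when pairs are matched optimally on a univariate score. Their match-adaptive test discards every permutation that would have led to a different match, and it controls Type I error exactly.

Discarding permutations costs power, as they point out. However, neither the size of the cost nor its distribution across subjects appears to have been studied. The second issue matters as much as the first. If the discarded randomization belongs mostly to one part of the population, conditioning changes the effect being tested.

We resolve both issues in large samples. Let $S$ be the score, $\lambda(S)$ the propensity and $Z$ the treatment. The efficiency of match-adaptive inference, relative to a paired experiment with the same number of pairs, is

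$$
\rho=\mathbb E\big[e(\lambda(S))\,\mathbf 1\{S<s^*\}\mid Z=1\big]. \tag{1}
$$

Here $s^*$ is the score above which treated and control subjects are equally numerous, and $e$ is a function that does not depend on the population. The indicator can remove most of the study. For example, if propensities are uniform on $(0,0.7)$, controls outnumber treated subjects almost two to one, yet $40/49$ of the pairs contribute nothing. We also give a modified exact test that recovers all the available information above $s^*$.

## 2 Background and literature review

**2.1 Inference given the match.** Pashley et al. (2021) observed that analyzing inexact matches as a paired experiment is not a proper conditional analysis. Pimentel and Huang (2024) named the problem $Z$-dependence. Pimentel and Yu (2024) characterized the correct conditional distribution through connected components of overlapping pairs and larger groups called meta-components. Heng et al. (2026) address the uncertainty due to unknown propensities in design-based inference. Our focus is the amount of variation in the conditional distribution.

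**2.2 Large-sample theory for matching without replacement.** The threshold $s^*$ is due to Sävje (2022), who showed that controls above it are exhausted and derived the resulting bias of the difference in means. When propensities are bounded above by a constant less than one half, the ordinary paired test is asymptotically valid in a superpopulation sense under regularity conditions. Guo and Rothenhäusler (2023) proved this for one covariate, and Jin (2026) for up to three covariates with quadratic cost. These results do not condition on the match.

**2.3 Matching on a line.** Describing an optimal match by the running difference between the two groups is classical (Karp and Li, 1975). Caracciolo et al. (2021) use this description to count optimal pairings, and Zhai et al. (2024) use it to study mean distances with unequal groups. Our constant $2/3$ is the known probability that a Poisson point on the line is the nearest neighbor of its own nearest neighbor (see Schilling, 1986). The proofs borrow the rotation idea of Dvoretzky and Motzkin (1947), the local Poisson approximation of Penrose and Yukich (2003), and Hoeffding's (1952) method for permutation distributions.

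## 3 Formal framework and the effective number of pairs

**3.1 Setup.** We draw $N$ independent copies of $(S,Z,Y(0),Y(1))$ and observe $Y=Y(Z)$. Throughout, $S$ has a Lebesgue density and

$$
\mathbb P(Z=1\mid S,Y(0),Y(1))=\lambda(S)\in(0,1),
$$

where $\lambda$ is nondecreasing and $\mathbb P(\lambda(S)=1/2)=0$. The score may thus be the propensity itself or its logit. Exchanging treatment labels and negating $S$ if necessary, we take $\bar\lambda=\mathbb E\lambda(S)\le 1/2$. Units are indexed so that $S_1<\dots<S_N$, and boldface denotes sample vectors.

The investigator pairs each of the $K$ members of the smaller group with a distinct member of the larger, minimizing total absolute score difference. The matched sample is almost surely unique. Within it, we pair the $j$th treated unit with the $j$th control. Other optimal pairings have the same components and lead to the same match-adaptive test. The *design* $D$ records the unordered pairs and the treatments of unmatched units. Match-adaptive inference uses the law of $\mathbf Z$ given $(\mathbf S,D)$.

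Let $F(t)$ be the sum of $2Z_i-1$ over matched units with $S_i\le t$, and put $F_i=F(S_i)$. Exactly $|F(t)|$ pairs straddle a point $t$ between units. The connected components of overlapping pairs are therefore the excursions of $F$ from zero. The design determines $|F|$, and only the sign of each component remains unknown.

The unmatched units cut the sample into runs, possibly empty, that we call *cells*. Nonempty cells are the meta-components. A run is *balanced* if half of its units are treated. Suppose the unmatched units are controls, and let $s_-<s_+$ be the scores of those flanking a cell, with $s_\pm=\pm\infty$ at the ends of the sample. Call the cell *admissible* if it is balanced and, for all $x\in(s_-,s_+)$,

$$
\begin{aligned}
L(x)&=x-s_- -2\,\big|\{t\in(s_-,x):F(t)>0\}\big|\ \ge 0,\\
R(x)&=s_+-x-2\,\big|\{t\in(x,s_+):F(t)<0\}\big|\ \ge 0,
\end{aligned} \tag{2}
$$

where $|\cdot|$ denotes length. If the unmatched units are treated, replace $F$ by $-F$.

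By Lemma 1 in §A.1, cells are independent given $(\mathbf S,D)$. Within a cell, the component signs range over the admissible patterns with probabilities proportional to $\exp(\sum_i z_i\theta_i)$, where $\theta_i=\operatorname{logit}\lambda(S_i)$.

A test $\phi(\mathbf S,\mathbf Z,\mathbf Y)\in[0,1]$ is *conditionally valid* if $\mathbb E[\phi(\mathbf S,\mathbf Z,\mathbf y)\mid\mathbf S,D]\le\alpha$ for every fixed $\mathbf y\in\mathbb R^N$. The match-adaptive test has this property for any statistic.

**3.2 Counting effective pairs: a small example.** Define

$$
\pi_i=\mathbb P(Z_i=1\mid\mathbf S,D),\qquad v_i=\pi_i(1-\pi_i),\qquad K_{\rm eff}=2\sum_{i=1}^N v_i .
$$

A pair decided by a fair coin contributes one to $K_{\rm eff}$, and a pair whose treatments can be deduced from the design contributes zero. In the four-pair example of Pimentel and Yu (2024, Table 1), the pairs are reversed with probabilities $0$, $0.27$, $0.27$ and $0.32$, so $K_{\rm eff}\approx2.4$.

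The first of those pairs illustrates a general consequence of (2). A component that is longer than its distance to either flanking control has only one possible sign. We call such a component *frozen*.

## 4 Quantifying the information left after matching

We proceed in three stages: the region where controls are exhausted, a population with constant propensity, and the general case. Proofs are in Appendix A.

**4.1 Scarce controls: a giant component.** Let $Q$ be the quantile function of $S$, and define

$$
G(u)=\int_u^1\{1-2\lambda(Q(t))\}\,dt .
$$

This function is convex, is constant on no interval, and satisfies $G(0)\ge0=G(1)$. Hence there is a unique $u^*\in[0,1]$ with $G>0$ on $(0,u^*)$ and $G<0$ on $(u^*,1)$. Put $s^*=Q(u^*)$, interpreted as $-\infty$ or $+\infty$ when $u^*$ is $0$ or $1$. We have $u^*<1$ exactly when $\mathbb P(\lambda(S)>1/2)>0$, and $u^*=0$ exactly when $\bar\lambda=1/2$.

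**Proposition 1.** *Let $u^*<a<b<1$ and $J=[Q(a),Q(b)]$. There are constants $c,C>0$ for which the following hold.*

*(a) With probability at least $1-Ce^{-cN}$, all units with scores in $J$ lie in one component, and in each of its pairs the treated unit has the higher score. Moreover, $\mathbb E\sum_i v_i\mathbf 1\{S_i\in J\}\le Ce^{-cN}$.*

*(b) If $Y(1)=Y(0)$ whenever $S\notin J$, every conditionally valid test rejects with probability at most $\alpha+Ce^{-cN}$.*

*(c) If $\bar\lambda=1/2$, then $\mathbb EK_{\rm eff}\le C\sqrt N$.*

Part (b) places no limit on the size of the effect. The blind region includes the subjects with propensity near one half, for whom overlap is best.

**4.2 Constant propensity: Catalan cells.** Next consider units indexed by the integers, with independent standard exponential spacings and independent Bernoulli$(p)$ treatments, where $p<1/2$ and $q=1-p$. We call this the *homogeneous model*.

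The following constants involve no parameters. Place $2n$ units between two controls, with a vector $g$ of $2n+1$ independent standard exponential spacings. Let $\mathcal A(g)\subset\{0,1\}^{2n}$ contain the treatment vectors that make this cell admissible. For $z\in\mathcal A(g)$, let $\pi_i(g,z)$ be the average of $z_i'$ over those $z'\in\mathcal A(g)$ with the same $|F|$ as $z$. With $C_n=\binom{2n}{n}/(n+1)$, define

$$
e_n=\frac{2}{nC_n}\,\mathbb E\sum_{z\in\mathcal A(g)}\sum_{i=1}^{2n}\pi_i(g,z)\{1-\pi_i(g,z)\},
$$

$$
e(p)=(q-p)\sum_{n\ge1}nC_n\,p^{n-1}q^{n+1}\,e_n. \tag{3}
$$

**Proposition 2.** *In the homogeneous model there is almost surely a unique set of controls that cuts the line into finite admissible cells. Call these controls unmatched.*

*(a) Given that unit $0$ is unmatched, the next cell has $n$ pairs with probability $C_np^nq^{n+1}$, for $n\ge0$.*

*(b) Let $v_0$ be the variance of unit $0$'s treatment under the uniform law on admissible sign patterns of its cell, with $v_0=0$ if it is unmatched. Then $\mathbb Ev_0=p\,e(p)/2$.*

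*(c) There is a universal $\bar e<1$ such that $0<e(p)\le\bar e$ for all $p\in(0,1/2)$. Also $e(p)=2/3+O(p)$ as $p\to0$.*

Information is thus lost even without confounding, and an unlimited supply of controls does not prevent the loss. With plentiful controls, each treated unit is paired with its nearest neighbor. The pair can be reversed only if that relationship is mutual.

**4.3 General case: the information profile.** Define

$$
w(s)=\begin{cases}\tfrac12\lambda(s)\,e(\lambda(s)),&s<s^*,\\[2pt] 0,&s\ge s^*.\end{cases}
$$

**Proposition 3.** *For every bounded measurable $h$,*

$$
\frac1N\sum_{i=1}^Nh(S_i)v_i\longrightarrow\mathbb E[h(S)w(S)]
$$

*in probability. In particular $K_{\rm eff}/K\to\rho$, with $\rho$ as in (1), and $\rho\le\bar e<1$.*

No smoothness of $\lambda$ or of the score density is needed. The limit is also the same whether one matches on the propensity or on its logit.

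**4.4 Implications for estimation and power.** Suppose that

$$
Y(0)=\mu(S)+\xi,\qquad Y(1)=Y(0)+\tau(S),
$$

where $\mathbb E\mu(S)^2<\infty$, $\mathbb E(\xi\mid S)=0$, and $\mathbb E(\xi^4\mid S)$ and $\tau$ are bounded. Write $\sigma^2(S)=\mathbb E(\xi^2\mid S)$ and $V=\mathbb E[w\sigma^2]$, suppressing the argument $S$.

The difference in means, centered at its match-adaptive null mean, is $2T/K$, where $T=\sum_i(Z_i-\pi_i)Y_i$. Solving $\sum_i(Z_i-\pi_i)(Y_i-tZ_i)=0$ for $t$ gives the associated Hodges–Lehmann estimate $\hat\tau$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 4.** *Assume $V>0$ in parts (a) and (b).*

*(a) For fixed $\tau$, we have $\hat\tau\to\mathbb E[w\tau]/\mathbb E[w]$ in probability. If $\tau$ is constant, then $\sqrt N(\hat\tau-\tau)$ converges in law to $\mathcal N(0,V/(\mathbb Ew)^2)$.*

*(b) If $\tau=h/\sqrt N$ with $h$ bounded, the power of the one-sided match-adaptive test based on the difference in means tends to*

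$$
\Phi\big(\mathbb E[wh]/\sqrt V-z_\alpha\big).
$$

*(c) Let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $S$, with $\sigma>0$. For every $N$, each conditionally valid test has power at most*

$$
\alpha+\frac1{2\sigma}\Big\{\mathbb E\sum_iv_i\,\tau(S_i)^2\Big\}^{1/2}.
$$

*If $\tau=h/\sqrt N$, the limit superior of its power is at most $\Phi(\sqrt{\mathbb E[wh^2]}/\sigma-z_\alpha)$.*

For constant effects and constant error variance, the large-sample variance in (a) is $2\sigma^2/K_{\rm eff}$. A closely matched paired experiment has variance $2\sigma^2/K$, so (1) is the relative efficiency.

For constant $h>0$, the power in (b) attains the bound in (c). The loss therefore comes from the conditioning, and no other statistic can repair it. When $\bar\lambda=1/2$, Propositions 1(c) and 4(c) show that effects of order $o(N^{-1/4})$ cannot be detected.

## 5 Practical considerations

**5.1 Dispensing with propensity weights.** The conditioning has a compensating benefit. It fixes the pairs with large propensity gaps, and the weights have almost no effect on the remaining pairs. Let $\mathbb P_0$ be uniform on the assignments that produce $D$ and leave every component with more than $\sqrt N$ units as observed.

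**Proposition 5.** *Suppose $\theta(u)=\operatorname{logit}\lambda(Q(u))$ is Hölder continuous on $(0,1)$ and $\theta(1-)\ne0$. Then the total variation distance between $\mathbb P_0$ and the law of $\mathbf Z$ given $(\mathbf S,D)$ tends to zero in probability. Consequently, a randomization test based on $\mathbb P_0$ has Type I error at most $\alpha+o(1)$ under the sharp null, for any statistic.*

This test requires the score, but no knowledge of the monotone function linking it to treatment.

**5.2 Recovering the blind region.** Condition (2) depends on $F$ only through its sign. Treatments can therefore be rearranged well inside a component without changing who is matched.

Divide the ranks into consecutive blocks of size $B$, the last possibly shorter. Call a block *deep* if $|F|>B$ in the gap immediately before it. Draw reference assignments as follows.

**Algorithm 1**

1. Compute the optimal match, its components and its deep blocks.
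2. Draw component signs from the match-adaptive distribution, conditional on the observed sign of every component that contains a deep block.
3. Independently in each deep block, redraw treatments with probabilities proportional to $\exp(\sum_iz_i\theta_i)$, holding the number treated fixed.

Step 3 is a conditional permutation within strata, in the spirit of Rosenbaum (1984). Restricting it to deep blocks makes it compatible with the optimal match.

**Proposition 6.** *Every assignment drawn by Algorithm 1 has the same optimal matched sample as $\mathbf Z$. The algorithm samples from the law of $\mathbf Z$ given $\mathbf S$ and a statistic $D^+$, so its randomization test is exact. If $B\to\infty$ and $B/N\to0$, Propositions 3 and 4 hold with $D^+$ in place of $D$, with profile*

$$
w^+(s)=w(s)+\lambda(s)\{1-\lambda(s)\}\mathbf 1\{s>s^*\},
$$

*and with the conclusion about $\rho$ replaced by $K_{\rm eff}/K\to2\mathbb Ew^+/\bar\lambda$.*

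No conditioning can leave an average variance above $\operatorname{Var}(Z\mid S)=\lambda(1-\lambda)$, so this profile is optimal above $s^*$. When $\bar\lambda=1/2$, the modification restores root-$N$ inference and targets the overlap-weighted effect of Li et al. (2018).

## 6 How much of a real study is affected?

The following illustrations treat fitted scores as true and use limiting values.

In the linear treatment model simulated by Pimentel and Yu (2024), the logit of the propensity is normal with mean $0.1$ and variance $2.61$. About 52% of units are treated. After exchanging labels, a numerical evaluation of the threshold leaves only about 0.2% of pairs outside the giant component. This offers an explanation for the rejection rates of 0.000 and 0.001 that they report for this model without a caliper: very little remains to be permuted.

In their hormone therapy study, every treated woman was matched within her age stratum, and the upper quartile of the treated propensities was 0.56. Propensities above one half lie above the threshold in any stratum with a majority of controls. At least a quarter of the pairs should therefore lie in the blind region. Moving to the match-adaptive test changes the population being studied as well as the calibration of the test.

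## 7 Discussion

Conditioning on an optimal match trims the sample implicitly. We suggest reporting $K_{\rm eff}$ alongside $K$, and describing the study population with the weights $v_i$. Both can be estimated from the draws already used for the test. If the giant component contains subjects of interest, Algorithm 1 brings them back into the analysis.

Some questions remain open. We have no closed form for (3), and we do not know whether $\bar e$ can be taken to be $2/3$. Our results also concern a fixed univariate score. Fitting the score on the same treatments, or matching on a multivariate distance, leads to a different conditional distribution.

## A Proofs of main results

### A.1 Supporting lemmas

The first lemma recasts Proposition 2 of Pimentel and Yu (2024). We give a short proof by duality.

**Lemma 1.** *Almost surely, for every treatment vector, the optimal unmatched set is unique. It is the only subset of the larger group that cuts the sample into admissible cells.*

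*Proof.* The cost of a match is a linear form in $\mathbf S$, with coefficients $\pm1$ on matched units and zero elsewhere. Different matched samples thus have different costs almost surely. For a given matched sample, at least $|F(t)|$ pairs straddle $t$, so the ordered pairing is optimal and costs $\int|F|$. This settles the case of equal groups. Otherwise, by symmetry, suppose controls are the majority.

No optimal pair straddles an unmatched control, since using that control would shorten the pair. All cells are therefore balanced. If $L$ is negative somewhere, it is negative at the right end $x$ of a positive component, where there is a control. Replacing that control by the one at $s_-$ lowers $F$ by one on $(s_-,x)$ and changes the cost by $L(x)<0$. This contradicts optimality. The argument for $R$ is symmetric.

Conversely, suppose all cells are admissible, and set $f=\min(L,R)$ on each. Then $f$ is nonnegative and 1-Lipschitz, vanishes at unmatched controls, and has slope $-\operatorname{sign}F$ wherever $F\neq0$. Every match costs at least $\sum_{i=1}^N(2Z_i-1)f(S_i)$, and the given match attains this bound. ∎

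The next lemma bounds cell sizes below the threshold, since cells are balanced.

**Lemma 2.** *Fix $0<a<u^*$. There are $\delta>0$ and $\mathbf S$-measurable events of probability tending to one on which, for all $i\le aN$ and $k\geq1$,*

$$
\mathbb P(i\text{ lies in a balanced run of }k\text{ units}\mid\mathbf S)\le ke^{-\delta^2k/2}.
$$

*Proof.* The average of $1-2\lambda(S_j)$ over $j>aN$ converges to $G(a)/(1-a)$. Let $\delta$ be half this limit, and take the event that the average exceeds $\delta$. The terms are nonincreasing in $j$, so every run starting at a rank at most $aN$ also has average above $\delta$. Apply Hoeffding's inequality to each of the at most $k$ runs containing $i$. ∎

Call a unit *isolated* if it lies in no balanced run, and *$m$-isolated* if it lies in none with at most $m$ units. By Lemma 1, isolated units are unmatched.

### A.2 Proof of Proposition 1

Let $G_N(i)=\sum_{j>i}(1-2Z_j)$ and $\Delta=\max_{0\le i\le N}|G_N(i)/N-G(i/N)|$. Let $U$ be the uniform quantile of $S$. The Dvoretzky–Kiefer–Wolfowitz inequality for $U+Z$, together with the Lipschitz continuity of $G$, gives $\mathbb P(\Delta\ge t)\le2e^{-cNt^2}$.

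Now $F_i$ equals the sum of $1-2Z_j$ over matched $j>i$. Each unmatched control contributes $+1$ to $G_N$, and there are $\max\{0,-G_N(0)\}$ unmatched treated units. Since $G(0)\ge0$,

$$
F_i\le G_N(i)+\max\{0,-G_N(0)\}\le N\{G(i/N)+2\Delta\}. \tag{4}
$$

Let $\hat Z_i$ indicate that $i$ is the higher-scoring member of a pair. This is a function of $D$, and it equals $Z_i$ whenever $F_i<0$. Thus, for $i>u^*N$,

$$
\mathbb Ev_i\le\mathbb P(Z_i\ne\hat Z_i)\le\mathbb P(F_i\ge0)\le2\exp\{-cNG(i/N)^2/4\}. \tag{5}
$$

Except with exponentially small probability, all units with scores in $J$ have $i/N$ in a fixed compact subinterval of $(u^*,1)$. There $G$ is bounded away from zero, so (4) and (5) prove (a).

For (b), put $\tilde Y_i=Y_i(\hat Z_i)$. Given $(\mathbf S,D)$, the vector $\tilde{\mathbf Y}$ is independent of $\mathbf Z$, so $\mathbb E\phi(\mathbf S,\mathbf Z,\tilde{\mathbf Y})\le\alpha$. On the event in (a), $\mathbf Y=\tilde{\mathbf Y}$.

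For (c), we have $G(0)=G(1)=0$, so convexity gives $G(u)\le2G(1/2)\min(u,1-u)$, with $G(1/2)<0$. Summing (5) over $i$ gives $O(\sqrt N)$. ∎

### A.3 Proof of Proposition 2

With positive probability, unit $0$ is a control and the partial sums of $1-2Z_j$ moving away from it stay nonnegative in both directions. It is then isolated. By ergodicity, isolated units occur infinitely often in both directions. They are all controls, because partial sums starting at a treated unit must cross zero.

Consider the finite problem on the closed segment between two consecutive isolated units. Its partial sums of $1-2Z_j$ start at one and never vanish, so controls are the majority. Both endpoints are unmatched, and Lemma 1 divides the interior uniquely into admissible cells. Any division of the line into finite balanced cells must leave every isolated unit unmatched. This proves existence and uniqueness.

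**Parts (a) and (b).** Let $E_j^+$ be the event that the units to the right of $j$ can be divided into admissible cells when $j$ is declared an unmatched control. Define $E_j^-$ similarly on the left. By uniqueness, $j$ is unmatched exactly when the independent events $\{Z_j=0\}$, $E_j^-$ and $E_j^+$ all occur. Unmatched units have frequency $q-p$ because cells are balanced. Hence

$$
q\,\mathbb P(E_0^-)\mathbb P(E_0^+)=q-p.
$$

Units $0$ and $2n+1$ are consecutive unmatched controls exactly when both are controls, $E_0^-$ and $E_{2n+1}^+$ occur, and the cell between them is admissible. Given its spacings $g$, the probability that this happens with interior treatments $z$ is therefore

$$
(q-p)\,p^nq^{n+1}\,\mathbf 1\{z\in\mathcal A(g)\}. \tag{6}
$$

Summing over $z$ and $n$ and averaging over $g$ must give $q-p$. Thus $\sum_n\mathbb E|\mathcal A(g)|\,(pq)^n=1/q$ for every $p<1/2$. The Catalan generating function satisfies $\sum_nC_n(pq)^n=1/q$, so comparing coefficients gives

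$$
\mathbb E|\mathcal A(g)|=C_n. \tag{7}
$$

This proves (a). By stationarity, summing (6) over the $2n$ possible positions of unit $0$ in its cell gives

$$
\mathbb Ev_0=(q-p)\sum_{n\ge1}p^nq^{n+1}\,nC_ne_n/2=p\,e(p)/2.
$$

**Part (c).** The distribution in (a) has mean $p/(q-p)$, so (3) is a weighted average of the $e_n$. The first weight is $(q-p)q^2=1-O(p)$. For $n=1$, both signs are admissible exactly when the middle spacing is the smallest of the three. This has probability $1/3$, which gives $e_1=2/3$.

By (7), weighting each $(g,z)$ with $z\in\mathcal A(g)$ by $1/C_n$ defines a probability law $\mathbb P_n$. Under it, $e_n$ is the expected average of $4\pi_i(1-\pi_i)$ over the cell. With positive probability the cell is a single component shorter than both end gaps, and with positive probability it is a single frozen component. Hence $0<e_n<1$. It remains to prove $\limsup_ne_n<1$.

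Place $2n+1$ points on a circle with independent exponential spacings, and choose $n$ of them uniformly to be treated. Cutting the circle at a control, which then flanks both ends, produces a balanced cell. Choose the control that minimizes $\int|F|$.

This cell is admissible. Indeed, if $L(x)<0$ at the right end $x$ of a positive component, moving the cut to $x$ lowers $F$ by one on $(s_-,x)$ and reduces the cost. The same argument applies to $R$. By (7), the expected number of admissible cuts is

$$
(2n+1)\,C_n\Big/\binom{2n+1}{n}=1.
$$

So the admissible cut is almost surely unique, and the cell it produces has law $\mathbb P_n$.

Rescale the circle to $[0,1]$, starting at its original origin, and let $W$ be the running sum of $2z_i-1$. Consider the event that more than $2n/3$ points lie in $[0.58,0.94]$ and

$$
\min_{[0.58,\,0.94]}W>1+\max_{[0,\,0.52]}W .
$$

The process $W/\sqrt{2n}$ converges to a Brownian bridge, by the invariance principle for sampling without replacement (Billingsley, 1968, §24) and the law of large numbers for the spacings. The event therefore has probability at least some $c_0>0$ for large $n$.

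For the admissible cut, $F-W$ takes at most two adjacent integer values. By (2), $\{F<0\}$ has length at most $1/2$, so $F\ge0$ somewhere in $[0,0.52]$. On our event, $F$ is then positive throughout $[0.58,0.94]$. The component containing this arc occupies more than a third of the cell's length, so it is frozen. It also contains more than a third of the units. Thus $e_n\le1-c_0/3$ for large $n$. ∎

### A.4 Proof of Proposition 3

We first record a local law of large numbers. Let $\psi_i$ be a fixed bounded measurable function of the treatments and spacing ratios within a fixed number of ranks of $i$, set to zero near the ends of the sample. Then

$$
N^{-1}\sum_ih(S_i)\psi_i\longrightarrow\mathbb E\big[h(S)\,\mathbb E_{\lambda(S)}\psi_0\big] \tag{8}
$$

in $L^2$, where $\mathbb E_p$ refers to exponential spacings and Bernoulli$(p)$ treatments.

To see this, condition two units of the unsorted sample to have scores $s\ne s'$. Almost surely these are continuity points of $\lambda$ and Lebesgue points of the score density at which it is positive. For fixed $r$, take the other points within $r/N$ of each and rescale by $N$. The two marked processes converge in total variation to independent homogeneous Poisson processes with treatment probabilities $\lambda(s)$ and $\lambda(s')$. Letting $r\to\infty$ and using bounded convergence gives the first two moments in (8).

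By Proposition 1, it suffices to treat the units with $S_i\le Q(a)$ for fixed $a<u^*$. The ranks near $u^*N$ and $N$ that neither argument covers can be made an arbitrarily small fraction of the sample. We may assume $u^*>0$, so that controls are the majority with probability tending to one.

Fix integers $\ell$ and $m$, and define a local approximation $\tilde v_i$ as follows. Find the nearest $m$-isolated unit strictly on each side of $i$, within $\ell$ ranks, and solve the matching problem on the closed segment between them. If both endpoints are unmatched controls, compute the variance of $Z_i$ under uniform weights on the admissible sign patterns. If any step fails, put $\tilde v_i=0$. Formula (8) applies to $\tilde v_i$.

If the two endpoints exist and are isolated, Lemma 1 shows that this construction recovers the true cells between them. Then only the weights differ, and

$$
|v_i-\tilde v_i|\le C_\ell\min\{1,\theta_{i+\ell}-\theta_{i-\ell}\}.
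$$

The average of the right side tends to zero in probability, because the differences telescope and $\theta$ is bounded on compact quantile intervals.

Two exceptional events remain.

1. Some $m$-isolated unit within $\ell$ ranks is not isolated. By Lemma 2, used with a slightly larger $a$, this has probability at most $(2\ell+1)\sum_{k>m}ke^{-\delta^2k/2}+o(1)$.
2. One side has no $m$-isolated unit within $\ell$ ranks. By (8), the limiting frequency is at most the integral over $S\le Q(a)$ of the homogeneous probability that one side has no isolated unit within $\ell$ ranks. This bound is free of $m$ and tends to zero as $\ell\to\infty$.

The same two bounds control $\mathbb E_p|v_0-\tilde v_0|$ in the homogeneous model. Let $N$, then $m$, then $\ell$ tend to infinity, and apply Proposition 2(b). Finally, $K/N\to\bar\lambda$ and $2\mathbb Ew/\bar\lambda=\rho$. ∎

### A.5 Proof of Proposition 4

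Given $(\mathbf S,D)$, let $\mathbf Z'$ and $\mathbf Z''$ be independent copies of $\mathbf Z$, also independent of the potential outcomes. Write $A_i=Z_i-\pi_i$, and define $A_i'$ and $A_i''$ likewise.

**Step 1: averages concentrate.** If the $\zeta_i$ are uniformly bounded functions of $(\mathbf S,D,Z_i,Z_i')$, then

$$
N^{-1}\sum_i\{\zeta_i-\mathbb E(\zeta_i\mid\mathbf S,D)\}\to0 \tag{9}
$$

in probability. For ranks up to $aN$ with $a<u^*$, independence of cells bounds the conditional variance of the sum by a constant times $\sum_{i\le aN}(\text{size of the cell of }i)$. This is $O_p(N)$ by Lemma 2. For $i/N$ in a compact subinterval of $(u^*,1)$, we have $Z_i=Z_i'=\hat Z_i$ except with exponentially small probability. The remaining ranks are an arbitrarily small fraction.

Combining (9) with Proposition 3 gives, for bounded $h$ and $h_i=h(S_i)$,

$$
\begin{gathered}
\frac1N\sum h_iA_i^2\to\mathbb E[wh],\qquad \frac1N\sum h_iA_iZ_i\to\mathbb E[wh],\\
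\frac1N\sum h_iA_iA_i'\to0,\qquad \frac1N\sum h_iA_i'Z_i\to0.
\end{gathered} \tag{10}
$$

**Step 2: the outcome regression is negligible.** For any $\mathbf S$-measurable coefficients $r_i$, the law of total variance gives

$$
\mathbb E\Big(\sum A_ir_i\Big)^2\le\mathbb E\operatorname{Var}\Big(\sum Z_ir_i\,\Big|\,\mathbf S\Big)\le\tfrac14\,\mathbb E\sum r_i^2. \tag{11}
$$

We claim that $\sum A_i\mu(S_i)=o_p(\sqrt N)$. By (11), density of step functions in $L^2$, and $\sum A_i=0$, it suffices to take $\mu(s)=\mathbf 1\{s\le Q(u)\}$ with $u\in(0,1)\setminus\{u^*\}$. The sum is then

$$
\tfrac12\{F(Q(u))-\mathbb E[F(Q(u))\mid\mathbf S,D]\}.
$$

For $u<u^*$, its absolute value is at most the size of one cell, which is $O_p(1)$ by Lemma 2. For $u>u^*$, the design determines $|F(Q(u))|$, and (4) makes the sign negative except with exponentially small probability. The claim follows. It also holds for $A'$ and $A''$.

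**Step 3: normal limits.** Given the scores and all three treatment vectors, the $\xi_i$ are independent with bounded fourth moments. Lyapunov's theorem and (10) show that

$$
N^{-1/2}\Big(\sum A_i\xi_i,\ \sum A_i'\xi_i,\ \sum A_i''\xi_i\Big)
$$

converges to three independent $\mathcal N(0,V)$ variables. Since

$$
\hat\tau=\frac{\sum A_iY_i(0)+\sum A_iZ_i\tau(S_i)}{\sum A_iZ_i},
$$

part (a) follows from Step 2 and (10).

Under $\tau=h/\sqrt N$, the same facts show that $T/\sqrt N$ converges to $\mathcal N(\mathbb E[wh],V)$. They also show that $N^{-1/2}(\sum A_i'Y_i,\sum A_i''Y_i)$ converges to two independent $\mathcal N(0,V)$ variables. The randomization distribution function at $t\sqrt N$ therefore has mean tending to $\Phi(t/\sqrt V)$ and variance tending to zero. Its critical value is $\sqrt N\{z_\alpha\sqrt V+o_p(1)\}$, which proves (b).

**Step 4: optimality.** Let $\mathbb Q$ keep the law of $(\mathbf S,\mathbf Z)$ but generate

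$$
Y_i=\mu(S_i)+\pi_i\tau(S_i)+\xi_i.
$$

Under $\mathbb Q$, the vectors $\mathbf Y$ and $\mathbf Z$ are independent given $(\mathbf S,D)$. Every conditionally valid test thus has level $\alpha$ under $\mathbb Q$.

Given $(\mathbf S,\mathbf Z)$, the log likelihood ratio of the true law to $\mathbb Q$ is normal with variance $\Lambda=\sum A_i^2\tau(S_i)^2/\sigma^2$. Its mean is $\Lambda/2$ under the true law and $-\Lambda/2$ under $\mathbb Q$. The Kullback–Leibler divergence is $\mathbb E\Lambda/2$, and Pinsker's inequality gives the first bound in (c). For $\tau=h/\sqrt N$, (10) gives $\Lambda\to\mathbb E[wh^2]/\sigma^2$, and the Neyman–Pearson lemma gives the second. ∎

### A.6 Proof of Proposition 5

Suppose first that $\theta(1-)>0$. Since $G(u^*)=0$ and $G<0$ on $(u^*,1)$, we can choose $u^*<a<b<1$ with $\theta(a)<0<\theta(b)$. By (4), with probability tending to one, a single negative component covers the ranks from $aN$ to $bN$. Conditioning on its sign therefore changes the law given $(\mathbf S,D)$ by $o_p(1)$ in total variation.

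Below rank $aN$, and separately above rank $bN$, the propensities stay on one side of $1/2$ and are bounded away from it with probability tending to one. Hoeffding's inequality and a union bound then show that all balanced runs in these regions have at most $m=C\log N$ units, again with probability tending to one. This covers every other cell, as well as the two parts of the giant component's cell that flank it.

For each such run $r$, let $d_r$ be the range of $\theta_i$ on the run. Changing its component signs changes $\sum z_i\theta_i$ by at most $md_r$. If the log weights of a finite distribution have range $x$, Hoeffding's lemma bounds the Kullback–Leibler divergence of the uniform law from it by $x^2/8$. Cells remain independent once the giant component's sign is fixed. The total divergence is thus at most

$$
m^2\sum_rd_r^2\le m^2\{\theta(1-)-\theta(0+)\}\max_rd_r.
$$

The largest spacing of $N$ uniform variables is $O_p(\log N/N)$, so Hölder continuity makes this bound $o_p(1)$. Pinsker's inequality proves the total variation claim. If $\theta(1-)<0$, all cells have $O_p(\log N)$ units, and the same calculation applies without a giant component.

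Finally, with probability tending to one, $\mathbb P_0$ coincides with the law that fixes the large component, if any, at its negative sign. That law depends only on $(\mathbf S,D)$, and its randomization test has level $\alpha$ under it. The Type I error bound follows. ∎

### A.7 Proof of Proposition 6

In a deep block, $F$ cannot reach zero under any rearrangement of treatments. All its units are matched, and rearranging them preserves $\operatorname{sign}F$ everywhere and $F$ at every block boundary. By Lemma 1, the unmatched set is preserved. The set of deep blocks is preserved as well.

Let $D^+$ record the unmatched units and their treatments, the value of $|F|$ in every gap not interior to a deep block, and the signs of components containing deep blocks. By Lemma 1, an assignment with a given $D^+$ is specified by an admissible choice of the remaining signs and an arbitrary arrangement of the prescribed number of treatments in each deep block. These choices do not constrain one another. Since treatments are independent given $\mathbf S$, their conditional law is the one sampled by Algorithm 1.

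For ranks up to $aN$ with $a<u^*$, a unit's cell contains a deep block with probability tending to zero, by Lemma 2. The profile there is unchanged.

For $i/N$ in a compact subinterval of $(u^*,1)$, all blocks are deep with probability tending to one, by (4) and $B=o(N)$. Monotonicity implies that the range $d$ of $\theta_i$ is $o(1)$ in all but a vanishing fraction of these blocks. Swapping two treatments shows that the conditional treatment probabilities within a block differ by a factor of at most $e^d$. Their average is the treated fraction of the block, which differs from its mean propensity by $O_p(B^{-1/2})$. The conditional variances therefore approach $\lambda(S_i)\{1-\lambda(S_i)\}$ in average absolute error. This gives the profile $w^+$.

The proof of Proposition 4 needs two changes, both above the threshold. In Step 1, independent blocks give conditional variance $O(NB)=o(N^2)$. In Step 2, $D^+$ determines $F$ at the boundaries of deep blocks. The sum for a step function thus reduces, with probability tending to one, to a sum over part of one block. By (11), that sum has second moment at most $B/4=o(N)$. The rest of the proof is unchanged. ∎
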